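# Removing Noisy Features with Any Number of Hidden Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *hidden cluster* problem of Charikar, Guruswami, Kumar, Rajagopalan and Sahai, a set of points falls into $\ell$ clusters of radius $r$ once $t$ unknown noisy features are removed. Their algorithms take time exponential in $\ell$. We study what is possible in polynomial time when $\ell$ is part of the input, and the algorithm may remove $\alpha t$ features and use $\ell^\beta$ clusters of radius $\gamma r$.

For constants $\alpha,\beta$, the threshold is the curve $1/\alpha+1/\beta=1$. If $1/\alpha+1/\beta>1$, the task is NP-hard for every $\gamma$, even on Boolean data. If $1/\alpha+1/\beta<1$, we achieve $\gamma=O(\log\log\ell)$ for the $L_\infty$ problem with arbitrary feature metrics. This order of growth is optimal unless NP has quasi-polynomial time algorithms.

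For the $L_1$ problem, a randomized algorithm achieves constant $\gamma$ in the same range for real, Boolean or categorical features. For arbitrary feature metrics we achieve constant $\gamma$ with $(\alpha,\beta)=(32,8)$.

## 1 Introduction

A few irrelevant attributes can destroy the cluster structure of a data set. Records that agree on every meaningful field may all become distinct when a handful of corrupted fields are added. One would like to find and discard these fields without knowing the clusters in advance.

Charikar et al. [6] formalized this task as the hidden cluster problem. For a constant number $\ell$ of clusters, they gave a polynomial time approximation algorithm under the $L_\infty$ norm and a quasi-polynomial one under the $L_1$ norm. Both algorithms enumerate the centers, together with features that distinguish each pair of centers, so the exponent of the running time grows quadratically with $\ell$. A reduction from DENSEST SUBGRAPH led them to expect that exponential dependence on $\ell$ is unavoidable.

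This leaves the question of whether noisy features can be removed efficiently from data with many clusters. The obvious $L_\infty$ algorithm repeatedly finds $\ell+1$ distant points and discards one separating feature for each pair. Its guarantee is only $\binom{\ell+1}{2}$ discarded features per noisy feature.

**Our contributions.** We show that the dependence on $\ell$ disappears, from both the exponent of the running time and the number of discarded features, if the number of clusters may grow polynomially. For example, suppose that removing $t$ features leaves $\ell$ clusters of radius $r$. In polynomial time we remove at most $2t$ features and leave $\ell^{2+\epsilon}$ clusters. Their radius is $O(r\log\log\ell)$ under $L_\infty$, and $O(r)$ under $L_1$ with real features. Reducing the exponent to $2-\epsilon$ is NP-hard, whatever the radius.

The factor $\log\log\ell$ comes from a ball-growing argument, and one might expect to remove it. We prove that it is necessary, by a reduction built from symmetric polynomials over a finite field. The two norms therefore have different approximability, and $L_1$ is the easier one.

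**Discarded vs. retained features.** The objective in [6] is the number of retained features, whereas we count the discarded ones. The optimal solutions are the same, but approximation is different. For unbounded $\ell$, we show that the number of retained features is NP-hard to approximate within $n^{1-\epsilon}$ on integer data with $n$ features, even with $\ell^\beta$ clusters for any constant $\beta$ and any slack in the radius. Our threshold also shows that extra clusters are needed for any constant factor on the discarded features. For constant $\ell$, the algorithms of [6] use no extra clusters, and ours do not replace them.

**Related work.** Bandyapadhyay, Fomin, Golovach and Simonov [3] study feature removal for categorical data with a sum-of-distances objective. They give exact parameterized algorithms. We know of no earlier polynomial time algorithm for unbounded $\ell$ with a constant or logarithmic guarantee on the number of discarded features.

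Our algorithms use several known ideas. The outer loop combines the local ratio method [5] with the greedy packing used for the $p$-center problem [13]. Charging entropy to features by the chain rule is the idea behind Shearer's lemma [8]. Its extension to conditionally independent observations appears in [15]. A trade-off of the form $1/\alpha+1/\beta=1$ arises in bicriteria algorithms for unbalanced cuts [12].

The ball growing in Lemma 2 follows Indyk's nearest neighbor structure for $\ell_\infty$ [14] and arguments from metric Ramsey theory [4]. Similar separating trees appear in [16, 18]. Indyk's doubly logarithmic factor is optimal for decision trees [1], while our lower bound applies to all polynomial time algorithms. Our list decoding of LABEL COVER is in the style of [9].

## 2 A framework for removing noisy features

Let $S$ be a set of $m$ points with $n$ features. Feature $j$ takes values in a metric space, and its distances $\mathrm{dist}_j(x,y)$ on $S$ are part of the input. For $K\subseteq[n]$, let $\mathrm{dist}_K$ denote $\max_{j\in K}\mathrm{dist}_j$ in the $L_\infty$ problem and $\sum_{j\in K}\mathrm{dist}_j$ in the $L_1$ problem. Both are zero when $K$ is empty.

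The input also contains an integer $\ell\ge2$ and a radius $r\ge0$. A set $K^*\subseteq[n]$ is *feasible* if $\ell$ balls of radius $r$ in $\mathrm{dist}_{K^*}$ cover $S$. Let $t$ be the minimum of $n-|K^*|$ over feasible sets. An *$(\alpha,\beta,\gamma)$-algorithm* returns a set $K$ with $n-|K|\le\alpha t$, together with at most $\ell^\beta$ balls of radius $\gamma r$ in $\mathrm{dist}_K$ that cover $S$.

All our results hold whether centers must belong to $S$ or may be arbitrary points of the product space. The algorithms use only that a feasible $K^*$ has a *cluster map* $Z:S\to[\ell]$ with

$$Z(x)=Z(y)\ \Longrightarrow\ \mathrm{dist}_{K^*}(x,y)\le 2r. \tag{1}$$

When $r=0$, the two problems coincide.

A metric is of *negative type* if it can be written as $\|\phi(x)-\phi(y)\|_2^2$ for a map $\phi$ into Hilbert space. Examples are the real line and the discrete metric on any alphabet. We write $\lg$ for $\log_2$, measure entropy with natural logarithms, and put $w(J)=\sum_{j\in J}w_j$.

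**Our results.** In the following table, $\alpha,\beta\ge1$ are constants. All algorithms run in polynomial time with $\ell$ part of the input. The $L_1$ algorithms are randomized and succeed with high probability.

| Problem | Range | Radius factor $\gamma$ | Theorem |
|---|---|---|---|
| $L_\infty$, arbitrary metrics | $1/\alpha+1/\beta<1$ | $O(\log\log\ell)$ | 4 |
| $L_1$, negative type | $1/\alpha+1/\beta<1$ | $O(1)$ | 6 |
| $L_1$, arbitrary metrics | $\alpha=32,\ \beta=8$ | $68$ | 9 |
| Either norm, Boolean data | $1/\alpha+1/\beta>1$ | none, unless P = NP | 10 |
| $L_\infty$, integer data | all $\alpha,\beta$ | $\Omega(\log\log\ell)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^3N)})$ | 15 |

For the first two rows, one can instead use only $(1+\epsilon)\ell$ clusters, with $\alpha=O(\log\ell)$ and a nearly logarithmic radius factor. See the remarks at the end of Section 3.

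## 3 Algorithms for hidden cluster problems

**Intuition.** Suppose the current features keep more than $\ell^\beta$ points far apart. They then reveal about $\beta\ln\ell$ units of information about a random one of these points. The features of a feasible set reveal little beyond the point's cluster, which is worth at most $\ln\ell$. If we can divide the information fairly among the features, the noisy ones must receive about a $1-1/\beta$ share.

An *$\alpha$-certificate* for $K$ is a nonzero vector $w\ge0$, supported on $K$, such that

$$w(K\setminus K^*)\ge w(K)/\alpha\qquad\text{for every feasible }K^*.$$

All our algorithms have the form shown in Figure 1. They differ only in Step 3.

> 1. Set $K=[n]$, and set $c_j=1$ for every $j$.
> 2. Greedily find a maximal subset of $S$ whose pairwise distances in $\mathrm{dist}_K$ exceed $\gamma r$. If it has at most $\ell^\beta$ points, return $K$ with these points as centers.
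> 3. Otherwise let $P$ consist of $M=\lfloor\ell^\beta\rfloor+1$ of these points. Use $P$ to compute an $\alpha$-certificate $w$ for $K$.
> 4. Let $\tau=\min\{c_j/w_j:w_j>0\}$. Replace $c$ by $c-\tau w$, remove from $K$ every $j$ with $c_j=0$, and go to Step 2.

*Figure 1: Algorithm Remove Noise.*

**Lemma 1** *If Step 3 always finds an $\alpha$-certificate, then Remove Noise is an $(\alpha,\beta,\gamma)$-algorithm. It executes Step 3 at most $n$ times.*

**Proof.** Each execution of Step 4 removes a feature. The returned centers cover $S$ by maximality.

Let $\tau_i,w^i$ be the values in round $i$, and put $y=\sum_i\tau_iw^i$. Then $y_j\le1$ for all $j$, with equality for the removed features. For an optimal $K^*$, the number of removed features is therefore at most
$$y([n])\le\alpha\, y([n]\setminus K^*)\le\alpha t.\qquad\blacksquare$$

Assume now that $1/\alpha+1/\beta<1$, and put
$$\rho=\beta(1-1/\alpha)>1.$$
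Since $\rho/\beta=1-1/\alpha$, a vector $w\ge0$ supported on $K$ is an $\alpha$-certificate if, for some $a>0$,

$$w(K)\ge \frac a\rho\,\beta\ln\ell\qquad\text{and}\qquad w(K^*)\le a\ln\ell\ \text{ for every feasible }K^*. \tag{2}$$

We describe the constructions in real arithmetic. Each leaves enough slack for polynomial precision to suffice.

### 3.1 $L_\infty$ hidden cluster

A *separating tree* is a full binary tree whose leaves are distinct points of $P$. Each internal node is labeled by a feature $j\in K$, with $\mathrm{dist}_j(x,y)>2r$ for every leaf $x$ in its left subtree and every leaf $y$ in its right subtree.

**Lemma 2** *Let $\sigma>1$, and let $R\ge1$ be an integer with $\sigma^R\ge\lg M$. If the pairwise distances in $P$ exceed $4Rr$, then a separating tree with at least $M^{1/\sigma}$ leaves can be found in time polynomial in the input size and $R$.*

**Proof.** We recursively build, for a nonempty $Q\subseteq P$, a tree with at least $|Q|^{1/\sigma}$ leaves from $Q$. A singleton is its own tree.

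Otherwise choose $x,y\in Q$ and $j\in K$ with $\mathrm{dist}_j(x,y)>4Rr$. The balls of radius $2Rr$ about $x$ and $y$ in feature $j$ are disjoint. We may assume that the ball about $x$ contains at most half of $Q$. For $0\le i\le R$, put
$$B_i=\{z\in Q:\mathrm{dist}_j(x,z)\le2ir\},\qquad a_i=|B_i|/|Q|.$$
Then $a_0\ge1/M$ and $a_R\le1/2$. Some $i<R$ satisfies $a_{i+1}\le a_i^{1/\sigma}$, since otherwise $a_R>M^{-1/\sigma^R}\ge1/2$.

Label the root by $j$, and recurse on $B_i$ and $Q\setminus B_{i+1}$. These sets are nonempty and disjoint, and they are more than $2r$ apart in feature $j$. The number of leaves is at least
$$|Q|^{1/\sigma}\left(a_i^{1/\sigma}+(1-a_{i+1})^{1/\sigma}\right)\ge|Q|^{1/\sigma}\bigl(a_{i+1}+1-a_{i+1}\bigr)=|Q|^{1/\sigma}.\qquad\blacksquare$$

**Lemma 3** *From a separating tree with $L$ leaves one can compute $w\ge0$, supported on $K$, such that $w(K)=\ln L$ and $w(K^*)\le\ln\ell$ for every feasible $K^*$.*

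**Proof.** Let $X$ be a uniformly random leaf. For an internal node $v$, let $E_v$ be the event that $X$ lies below $v$, and let $T_v$ indicate which subtree of $v$ contains $X$. Define
$$w_j=\sum_{v\text{ labeled }j}\Pr[E_v]\,H(T_v\mid E_v).$$
The chain rule gives $w(K)=H(X)=\ln L$.

Let $Z=Z(X)$ be the cluster of $X$ for a feasible $K^*$. The chain rule also gives
$$\ln\ell\ge I(X;Z)=\sum_v\Pr[E_v]\,I(T_v;Z\mid E_v).$$
If the label of $v$ is in $K^*$, then by (1) no cluster meets both subtrees of $v$. Thus $Z$ determines $T_v$ on $E_v$, and the term for $v$ equals $\Pr[E_v]H(T_v\mid E_v)$. All other terms are nonnegative. ■

**Theorem 4** *Let $1/\alpha+1/\beta<1$. The $L_\infty$ problem with arbitrary feature metrics has a deterministic $(\alpha,\beta,\gamma)$-algorithm with*
$$\gamma=4\left\lceil\frac{2\ln(2\beta\lg\ell)}{\ln\rho}\right\rceil.$$
*Its running time is polynomial in the input size and $1/(\rho-1)$.*

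**Proof.** Take $\sigma=\sqrt\rho$ and $R=\gamma/4$. Then $\sigma^R\ge2\beta\lg\ell\ge\lg M$. Lemmas 2 and 3 give $w(K)\ge\beta\ln\ell/\sqrt\rho$ and $w(K^*)\le\ln\ell$. This is (2) with $a=1$ and a factor $\sqrt\rho$ to spare. Apply Lemma 1. ■

### 3.2 $L_1$ hidden cluster with features of negative type

Under $L_1$, two points can be far apart although no single feature separates them by much. We replace the tree by noisy observations of all the features. We assume $r>0$, since Theorem 4 covers $r=0$.

For $j\in K$, factor a Gram matrix to obtain $\phi_j:P\to\mathbb R^M$ with $\|\phi_j(x)-\phi_j(y)\|_2^2=\mathrm{dist}_j(x,y)$. Let $X$ be uniform on $P$. For a parameter $\lambda>0$, put
$$Y_j=\sqrt\lambda\,\phi_j(X)+N_j,\qquad w_j=I(X;Y_j\mid Y_{<j}).$$
Here the $N_j$ are independent standard Gaussian vectors, and $Y_{<j}$ lists the observations for earlier features of $K$.

**Lemma 5** *If the pairwise distances in $P$ exceed $\gamma r$, then $w(K)\ge\ln M-2Me^{-\lambda\gamma r/8}$. Moreover, $w(K^*)\le\ln\ell+\lambda r$ for every feasible $K^*$.*

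**Proof.** Let $f_x$ be the density of $Y=(Y_j)_{j\in K}$ given $X=x$. Then $\int\sqrt{f_xf_y}=e^{-\lambda\,\mathrm{dist}_K(x,y)/8}$. Using $\sum b_x\le(\sum\sqrt{b_x})^2$ and Jensen's inequality,
$$H(X\mid Y)=\mathbf E\ln\sum_{x\in P}\frac{f_x(Y)}{f_X(Y)}\le2\ln\mathbf E\sum_{x\in P}\sqrt{\frac{f_x(Y)}{f_X(Y)}}\le2\ln\left(1+Me^{-\lambda\gamma r/8}\right).$$
Since $w(K)=\ln M-H(X\mid Y)$, the first claim follows.

Let $J=K\cap K^*$. The observations are independent given $X$, so in terms of differential entropy, $w_j=h(Y_j\mid Y_{<j})-h(Y_j\mid X)$. Dropping the observations outside $J$ from the conditioning can only increase this quantity. Hence
$$w(J)\le I(X;Y_J)=I(Z;Y_J)+I(X;Y_J\mid Z),$$
where $Z=Z(X)$. The first term is at most $\ln\ell$.

For the second term, fix a representative $x_z\in P$ of each cluster $z$ that meets $P$. The term is at most the expected relative entropy of the law of $Y_J$ at $X$ with respect to its law at $x_Z$. This equals $\lambda\,\mathbf E\,\mathrm{dist}_J(X,x_Z)/2$, which is at most $\lambda r$ by (1). ■

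**Theorem 6** *Let $1/\alpha+1/\beta<1$ and $\theta=1-1/\rho$. The $L_1$ problem with features of negative type has a randomized $(\alpha,\beta,\gamma)$-algorithm with*
$$\gamma=\frac{16\ln(32\ell^\beta/\theta)}{(\rho-1)\ln\ell}.$$
*Its running time is polynomial in the input size and $1/(\rho-1)$. For constant $\alpha,\beta$, we have $\gamma=O(1)$.*

**Proof.** Take $\lambda=(\rho-1)\ln\ell/(2r)$. Since $M\le2\ell^\beta$, Lemma 5 gives
$$w(K)\ge\beta\ln\ell-\theta/8,\qquad w(K^*)\le\tfrac{\rho+1}2\ln\ell.$$

Each $w_j$ is a difference of two expected posterior entropies of $X$. A posterior entropy lies in $[0,\ln M]$ and is computable from the observations. By sampling, we therefore obtain with high probability nonnegative estimates $\hat w_j\in[w_j-\theta/(8n),\,w_j]$.

As $\beta\ln\ell>1/2$, we have $\hat w(K)\ge\beta\ln\ell-\theta/4\ge(1-\theta/2)\beta\ln\ell$. Thus $\hat w$ satisfies (2) with $a=(\rho+1)/2$. Apply Lemma 1. ■

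### 3.3 $L_1$ hidden cluster with arbitrary metrics

General metrics do not admit the maps $\phi_j$. Instead we describe a random point in stages. Each stage halves the expected error while revealing as little information as possible.

Take $\beta=8$ and $\gamma=68$, assume $r>0$, and write $d=\mathrm{dist}_K$. Let $X$ be uniform on $P$, and fix any $W_0\in P$. Given a history $\eta_s=(W_0,\dots,W_s)$, define
$$D_j(\eta_s)=\mathbf E[\mathrm{dist}_j(X,W_s)\mid\eta_s],\qquad D(\eta_s)=\sum_{j\in K}D_j(\eta_s).$$
Conditionally on this history, generate $W_{s+1}\in P$ from $X$ by a channel that minimizes the mutual information between them, subject to

$$\mathbf E[d(X,W_{s+1})\mid\eta_s]\le D(\eta_s)/2. \tag{3}$$

The choice $W_{s+1}=X$ shows that (3) can be met. Let $I(\eta_s)$ be the minimum information.

Let $T$ be the least integer with $2^{-T}\mathrm{diam}(P)\le r$. Call $\eta_s$ *active* if $s<T$ and $D(\eta_s)>16r$. For $j\in K$, set
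$$w_j=\mathbf E\sum_{s:\ \eta_s\text{ active}}I(\eta_s)\,\frac{D_j(\eta_s)}{D(\eta_s)}.$$

**Lemma 7** *We have $w(K)\ge5\ln\ell$.*

**Proof.** Let $\tau\le T$ be the first time at which the history is not active. By the chain rule,
$$w(K)\ge\mathbf E\sum_{s<\tau}I(\eta_s)=\ln M-H(X\mid\eta_\tau).$$
By (3), $\mathbf E\,D(\eta_T)\le r$. Hence $\mathbf E\,d(X,W_\tau)=\mathbf E\,D(\eta_\tau)\le17r$.

Distinct points of $P$ are more than $68r$ apart, so $\Pr[X\ne W_\tau]\le1/4$. Fano's inequality gives $H(X\mid\eta_\tau)\le\ln2+\frac14\ln M$. Since $M>\ell^8$, we get $w(K)\ge6\ln\ell-\ln2\ge5\ln\ell$. ■

**Lemma 8** *For every feasible $K^*$, we have $w(K\setminus K^*)\ge(w(K)-2\ln\ell)/16$.*

**Proof.** Call an active history *clean* if $\sum_{j\in K\setminus K^*}D_j\le D/16$. Every other active history gives at least $1/16$ of its contribution to $K\setminus K^*$. It suffices to show that clean histories contribute at most $2\ln\ell$ to $w(K)$.

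Condition on a clean history $\eta_s$, and write $D=D(\eta_s)$ and $Z=Z(X)$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Run two further stages from $\eta_s$ with $X'$ in place of $X$, and let $W'$ be the final output. Then $(X',W')$ has the law of $(X,W_{s+2})$, so $\mathbf E\,d(X',W')\le D/4$.

On $K\cap K^*$, the distance from $X$ to $X'$ is at most $2r\le D/8$. On $K\setminus K^*$, its expectation is at most $D/8$, by the triangle inequality through $W_s$. Thus $\mathbf E\,d(X,W')\le D/2$, and the channel from $X$ to $W'$ satisfies (3).

This channel depends on $X$ only through $Z$. By minimality and data processing, still conditioned on $\eta_s$,
$$I(\eta_s)\le I(X;W')\le I(Z;W')=I(Z;W_{s+2}).$$
Averaging over histories and summing over $s$ bounds the clean contribution by
$$\sum_s I(Z;W_{s+1},W_{s+2}\mid W_0,\dots,W_s)\le2H(Z)\le2\ln\ell.\qquad\blacksquare$$

**Theorem 9** *The $L_1$ problem with arbitrary feature metrics has a randomized polynomial time $(32,8,68)$-algorithm.*

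**Proof.** Theorem 4 covers $r=0$. For $r>0$, Lemmas 7 and 8 give
$$w(K\setminus K^*)\ge \frac{w(K)}{32}+\frac{\ln\ell}{32}.$$
So $w$ is a $32$-certificate with constant additive slack.

The number $T$ is polynomial in the input length. Each stage is a convex program in $M^2$ variables. We find a feasible channel whose information is within $\xi/T$ of the minimum, for a small constant $\xi$. This adds at most $\xi$ to the clean contribution in Lemma 8.

We can now sample histories in polynomial time, solving only the programs encountered along each sample. Each $w_j$ is the expectation of a quantity in $[0,T\ln M]$, so it can be estimated within $\xi/n$ with high probability. For small $\xi$, the slack absorbs both errors. Apply Lemma 1. ■

**Remarks.** (i) In Theorems 4 and 6, the parameters may depend on $\ell$. Fix $\epsilon>0$, choose $\beta$ with $\ell^\beta=(1+\epsilon)\ell$, and take $\alpha=2\beta/(\beta-1)$. Then $\rho-1=\Theta(1/\log\ell)$. We remove $O(t\log\ell)$ features and use at most $(1+\epsilon)\ell$ clusters. The radius factor is $O(\log\ell\log\log\ell)$ in Theorem 4 and $O(\log\ell)$ in Theorem 6.

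(ii) Features may have different removal costs. It suffices to initialize $c_j$ to the cost of feature $j$.

## 4 Hardness of hidden cluster problems

### 4.1 Hardness with arbitrary slack in the radius

The instances in this subsection have $r=0$. The number of clusters is then the number of distinct projected points, under either norm and for every $\gamma$.

We use the following theorem of Guruswami and Lee [11]. For all integers $Q,k\ge2$ and every $\delta>0$, it is NP-hard to distinguish these two cases for a $Qk$-uniform hypergraph.

- **Yes:** the vertices have a $k$-coloring in which every edge contains at least $Q-1$ vertices of each color.
- **No:** every set containing at least a $\delta$ fraction of the vertices contains an edge.

**Theorem 10** *Let $\alpha,\beta\ge1$ be constants with $1/\alpha+1/\beta>1$. Unless* P = NP*, there is no polynomial time $(\alpha,\beta,\gamma)$-algorithm for any $\gamma$, even for Boolean points and $r=0$.*

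**Proof.** Choose a rational $p=g/k$ with $1-1/\beta<p<1/\alpha$. Choose $Q$ so large that $p'=p(1-1/Q)$ satisfies $\beta(1-p')<1$. Put $h=Qk$ and $\delta=(1-\alpha p)/2$. Take a hypergraph with edge set $E$ from the theorem above.

For an integer $b$ chosen below, create a point $(e,x)$ for each edge $e$ and each assignment $x:e\to\mathbb F_2^b$. Create a feature $(v,a)$ for each vertex $v$ and each $a\in\mathbb F_2^b$. Its value at $(e,x)$ is $\langle a,x(v)\rangle$ if $v\in e$, and $0$ otherwise. Set $\ell=|E|\,2^{bh(1-p')}$.

In the Yes case, remove the features of the $g$ smallest color classes. This removes at most $pn$ features. Every edge loses at least $g(Q-1)=hp'$ vertices, so at most $\ell$ distinct points remain.

In the No case, suppose at most $\alpha pn$ features are removed. At least a $2\delta$ fraction remain, so at least a $\delta$ fraction of the vertices retain at least $\delta2^b$ features each. These vertices contain an edge $e$. For each $v\in e$, the retained linear functions span a space of size at least $\delta2^b$. The points $(e,x)$ therefore have at least $(\delta2^b)^h$ distinct projections.

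Since $\beta(1-p')<1$, this exceeds $\ell^\beta$ for a suitable $b=O(\log|E|)$. The instance has polynomial size, and an $(\alpha,\beta,\gamma)$-algorithm distinguishes the two cases. ■

Next we consider the number of retained features. The proof uses the Ramsey argument of [7], as does Theorem 15 of [6].

**Theorem 11** *Fix $\beta\ge1$ and $0<\epsilon<1/2$. For integer points, it is NP-hard to distinguish the case that some set of at least $n^{1-\epsilon}$ features leaves at most $\ell$ distinct points from the case that every set of at least $n^\epsilon$ features leaves more than $\ell^\beta$.*

**Proof.** Let $c=\lfloor2\beta\rfloor+1$ and $\delta=\epsilon/c$. It is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\delta}$ from those with independence number at most $n^\delta$ [19].

Take all vectors in $\{0,\dots,n-1\}^n$ whose support is a clique of at most $c$ vertices, and set $\ell=n^2$. On an independent set, each projection has at most one nonzero coordinate, so there are at most $\ell$ projections.

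In the second case, Ramsey's theorem shows that a set without a $c$-clique has fewer than $(2n^\delta)^{c-1}<n^\epsilon$ vertices, for large $n$. A set containing a $c$-clique gives at least $n^c>\ell^\beta$ projections. ■

### 4.2 Hardness of the radius under $L_\infty$

**Intuition.** We build a set of points with many candidate clusterings, one for each label $\omega$. The clusters for $\omega$ are the cosets of a subspace $H_\omega$. A feature will count the steps needed to travel between two points, where each step stays inside a cluster of a permitted label. Such a feature varies by at most one on every permitted cluster. The next lemma arranges that any two points become far apart when a few suitable labels are forbidden.

For integers $C\ge2$ and $R\ge1$, put
$$d=(C-1)R,\qquad h=\binom{CR}{R},\qquad s=Rh\le(6C)^R.$$

**Lemma 12** *Let $\Omega$ be a set with $|\Omega|\ge s$, and let $q>ds(|\Omega|+1)^s$ be prime. In time polynomial in $q$, one can construct subspaces $H_\omega\subseteq G=\mathbb F_q^h$, for $\omega\in\Omega$, with the following properties.*

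1. *Each $H_\omega$ has codimension $h/C$.*
2. *For every nonzero $g\in G$, there is a set $D(g)\subseteq\Omega$ of size at most $s$ such that $g$ does not lie in any sum of at most $R$ subspaces $H_\omega$ with $\omega\notin D(g)$.*

**Proof.** Identify $G$ with the symmetric polynomials in $y_1,\dots,y_R$ of degree at most $d$ in each variable. The monomial symmetric polynomials form a basis, so the dimension is $\binom{d+R}{R}=h$.

We will choose an element $a_\omega\in\mathbb F_q$ for each label. Let $H_\omega$ consist of the products of $\prod_{i}(y_i-a_\omega)$ with symmetric polynomials of degree at most $d-1$ in each variable. Its dimension is $\binom{CR-1}{R}=h(1-1/C)$. This proves the first property.

Let $\Delta$ be the determinant obtained by evaluating the basis of $G$ at $h$ disjoint $R$-tuples of indeterminates. It is a nonzero polynomial, since the basis is linearly independent. It has $s$ variables and degree at most $d$ in each.

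Choose the $a_\omega$ one at a time. Maintain that $\Delta$ remains a nonzero polynomial whenever some of its variables are replaced by the values of distinct labels already processed. There are at most $(|\Omega|+1)^s$ such substitutions. For each substitution and each remaining variable, at most $d$ values of that variable make the polynomial zero. The bound on $q$ therefore leaves a valid choice for the next label. Exhaustive search finds it in time polynomial in $q$.

Now let $g\ne0$. Call an $R$-set $\{\omega_1,\dots,\omega_R\}$ a *zero* of $g$ if $g(a_{\omega_1},\dots,a_{\omega_R})=0$. There cannot be $h$ pairwise disjoint zeros, since the corresponding value of $\Delta$ is nonzero. Let $D(g)$ be the union of a maximal family of disjoint zeros. Then $|D(g)|\le s-R$.

Suppose $g$ lies in a sum of at most $R$ subspaces whose labels are outside $D(g)$. Extend these labels to an $R$-set outside $D(g)$. Every polynomial in each of the subspaces vanishes at the corresponding tuple, so this $R$-set is a zero of $g$. This contradicts maximality. ■

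We reduce from LABEL COVER. An instance is a biregular bipartite graph on $U\cup V$, with a map $\pi_{uv}:\Omega\to\Sigma$ on each edge. A labeling $\sigma$ assigns labels in $\Omega$ to $U$ and labels in $\Sigma$ to $V$. It satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges that can be satisfied.

The PCP theorem and parallel repetition [2, 10, 17] give an absolute constant $c_0>0$ with the following property. For every $k\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(k)}$ into an instance with $|\Omega|=7^k$ and $|\Sigma|=2^k$. The value is $1$ if the formula is satisfiable, and at most $2^{-c_0k}$ otherwise.

Let $p=2^{-b}$, where $1\le b\le k$, and identify $\Sigma$ with $\mathbb F_{2^k}$. For each polynomial $f$ of degree less than $2s$ over this field, form the set of $a\in\Sigma$ for which the first $b$ bits of $f(a)$ vanish. Let $\mathcal A$ be the resulting multiset of $2^{2sk}$ sets. For a uniformly random $A\in\mathcal A$, the events $a\in A$ have probability $p$ and are $2s$-wise independent.

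**Lemma 13** *Suppose the value is less than $p^s/(4s^2)$. Let $F$ contain at least three quarters of $V\times\mathcal A$. Then some $u\in U$ has the following property: for every $D\subseteq\Omega$ of size at most $s$, there is $(v,A)\in F$ with $v$ adjacent to $u$ and $\pi_{uv}(D)\subseteq A$.*

**Proof.** Suppose every $u$ has a counterexample $D_u$. We may take $D_u$ to be nonempty. Call a nonempty $B\subseteq\Sigma$ of size at most $s$ *blocked at $v$* if no $(v,A)\in F$ has $B\subseteq A$. Then $\pi_{uv}(D_u)$ is blocked at $v$ for every edge $uv$.

Call $v$ *good* if $F$ contains more than half of $\{v\}\times\mathcal A$. At least half of the vertices in $V$ are good.

Suppose $B_1,\dots,B_g$ are disjoint and blocked at a good $v$. The events $B_i\subseteq A$ are pairwise independent, and each has probability at least $p^s$. By Chebyshev's inequality, the probability that none occurs is at most $1/(gp^s)$. None occurs when $(v,A)\in F$, so $g<2p^{-s}$. The union $L_v$ of a maximal disjoint family of blocked sets therefore has size at most $2sp^{-s}$, and it meets every set blocked at $v$.

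Label each $u$ uniformly from $D_u$, each good $v$ uniformly from $L_v$, and the other vertices arbitrarily. An edge at a good vertex is satisfied with probability at least $p^s/(2s^2)$. By regularity, at least half of the edges are of this kind. The value is thus at least $p^s/(4s^2)$, a contradiction. ■

**Lemma 14** *Fix $\alpha\ge1$, and let $p$ be the largest power of $1/2$ with $\alpha p\le1/8$. A 3SAT formula of size $N$ can be transformed, in time $\exp(O_\alpha(s^3+s^2\log N))$, into an $L_\infty$ instance with coordinates in $\{0,\dots,R+1\}$ and $r=1$, such that:*

1. *If the formula is satisfiable, then $t\le pn$.*
2. *Otherwise, after any removal of at most $\alpha pn$ features, at least $\ell^{(C-1)/2}$ points remain at pairwise distance $R+1$.*

**Proof.** Choose $k=O_\alpha(s)$ with $2^{-c_0k}<p^s/(4s^2)$, $7^k\ge s$ and $2^k\ge1/p$. Construct the LABEL COVER instance. Apply Lemma 12 with the least admissible prime $q\ge2|U|$. Set $\ell=|G|^{2/C}$, and note that $|G|^{1/C}\ge q\ge2|U|$.

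For $B\subseteq\Omega$, let $\|g\|_B$ be the least number of subspaces $H_\omega$, $\omega\in B$, whose sum contains $g$. If $R$ subspaces do not suffice, put $\|g\|_B=R+1$. In particular, $\|0\|_B=0$.

The points are the pairs $(u,x)\in U\times G$. The features are the triples $(v,A,z)\in V\times\mathcal A\times G$. If $uv$ is an edge, the value of this feature at $(u,x)$ is
$$\|x-z\|_B,\qquad\text{where }B=\{\omega:\pi_{uv}(\omega)\notin A\}.$$
Otherwise the value is $0$. Since $\log q=O_\alpha(s^2+s\log N)$ and $h\le s$, the size is as claimed. The values can be computed by breadth-first search in $G$.

Suppose a labeling $\sigma$ satisfies every edge. Remove the $pn$ features with $\sigma(v)\in A$. For each remaining feature and each neighbor $u$ of its vertex $v$, the set $B$ contains $\sigma(u)$. The feature therefore differs by at most one between $(u,x)$ and $(u,x')$ whenever $x-x'\in H_{\sigma(u)}$. The cosets give $|U|\,|G|^{1/C}\le\ell$ clusters of diameter at most one, and any point of a cluster can serve as its center.

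Now suppose the formula is unsatisfiable and at most $\alpha pn\le n/8$ features are removed. For at least half of the $z\in G$, the set
$$F_z=\{(v,A):(v,A,z)\text{ is retained}\}$$
contains at least three quarters of $V\times\mathcal A$. For each such $z$, let $u(z)$ be the vertex supplied by Lemma 13.

Fix such a $z$, write $u=u(z)$, and let $x\ne z$. Applying Lemma 13 to $D(x-z)$ gives a retained feature $(v,A,z)$, with $v$ adjacent to $u$, whose set $B$ avoids $D(x-z)$. By Lemma 12, its value at $(u,x)$ is $R+1$. Its value at $(u,z)$ is $0$.

Finally, some $u$ equals $u(z)$ for at least
$$\frac{|G|}{2|U|}\ge|G|^{1-1/C}=\ell^{(C-1)/2}$$
values of $z$. The corresponding points $(u,z)$ are at pairwise distance $R+1$. ■

**Theorem 15** *Fix constants $\alpha,\beta\ge1$, and consider the $L_\infty$ problem on integer points.*

1. *Unless* P = NP*, there is no polynomial time $(\alpha,\beta,\gamma)$-algorithm with constant $\gamma$.*
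2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^3N)})$, there is no polynomial time $(\alpha,\beta,\gamma)$-algorithm that achieves, for all sufficiently large $\ell$,*
$$\gamma\le\frac{\ln\ln\ell}{8\ln(36\beta)}.$$

**Proof.** Take $C=2\lceil\beta\rceil+2$. Then $(C-1)/2>\beta$ and $s\le(36\beta)^R$. A ball of radius less than $(R+1)/2$ contains at most one of the separated points in Lemma 14. Hence an algorithm with $\gamma<(R+1)/2$ removes at most $\alpha pn$ features if and only if the formula is satisfiable.

For the first claim, take $R=\lceil2\gamma\rceil$. Then $s$ is constant, and the reduction runs in polynomial time.

For the second, take $R=\lfloor\ln\ln N/\ln(36\beta)\rfloor$. Then $s\le\ln N$, and the reduction takes time $2^{O(\log^3N)}$. The parameter $\ell$ tends to infinity with $N$, and $\ln\ln\ell\le4\ln\ln N$ for large $N$. Thus
$$\frac{R+1}2>\frac{\ln\ln N}{2\ln(36\beta)}\ge\frac{\ln\ln\ell}{8\ln(36\beta)}.\qquad\blacksquare$$

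For $\alpha=2$ and $\beta\ge4$, Theorem 4 gives $\gamma=O(1+\log\log\ell/\log\beta)$. The upper and lower bounds therefore also agree in their dependence on $\beta$.

## 5 Further work

Our results leave several questions open.

(i) **Linearly many clusters.** With $O(\ell)$ clusters we achieve $\alpha=O(\log\ell)$ in the settings of Theorems 4 and 6, and Theorem 10 excludes constant $\alpha$. What is the correct order of growth?

(ii) **General metrics under $L_1$.** Theorem 9 gives constant radius at one pair $(\alpha,\beta)$. Is constant radius possible whenever $1/\alpha+1/\beta<1$?

(iii) **The boundary.** Our theorems do not cover $1/\alpha+1/\beta=1$. What radius factor is possible on the curve itself?
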